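\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{A Short Proof of the Regret Bound for Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the regret bound of Alquier, Mai and Pontil for lifelong learning by exponential weights. We give a self-contained proof, with the same assumptions and constants. The difficulty in the known proofs lies in Hoeffding's lemma, or in the strong convexity of the entropy. We replace it by a scalar inequality of Delyon, which is checked by taking one derivative. Applied to the loss centered at the midpoint of its range, this inequality gives the sharp constant $1/8$ in one line. The argument also gives a variance bound for unbounded losses.
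\end{abstract}

\section{INTRODUCTION}

A learner who meets many related tasks, one after another, should profit from the earlier ones. \citet{AMP} model this {\it lifelong learning} problem through a representation of the data shared by all tasks. Their meta-algorithm, EWA-LL, learns the representation by exponentially weighted aggregation and leaves the within-task algorithm to the user. Their main result, Theorem~3.1, turns any within-task regret bound into a bound for the whole sequence of tasks.

Their proof follows \citet{Audibert} and quotes two results: the lemma of \citet{Hoeffding} and the variational formula for the Kullback-Leibler divergence \citep{Catoni}. The second is easily avoided by tracking the divergence from the comparator to the current weights, as in \citet{FS}. The shortest proof known to us combines this device with Hoeffding's lemma; see \citet[Lemma~A.2]{Fitz} for a recent instance. The work is then in the lemma. It is usually proved by differentiating a log-Laplace transform twice, bounding the result as a variance, and applying Taylor's formula \citep[Lemma~2.2]{BLM}. \citet{Bal} keeps this computation as an exact identity. Other proofs use the strong convexity of the entropy \citep{SS,KM,Alquier}, sometimes with a worse constant.

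There is also a more elementary classical argument, which just integrates the pointwise bound $e^{-x}\leq 1-x+x^2/2$, valid for $x\geq0$. It loses a factor of four in the term proportional to the learning rate, so it does not prove the theorem.

Our aim is to show that an equally elementary argument loses nothing. We use the inequality
\begin{equation}
\label{delyon}
e^{x-x^2/6}\leq 1+x+x^2/3,\qquad x\in\mathbb{R},
\end{equation}
of \citet[Proposition~12]{Delyon}. It is a standard tool for self-normalized martingales, where it is applied to variables of mean zero \citep{WR,CWR}. We apply it to a variable centered at the midpoint of its range. The two quadratic terms then have the same bound, and $1/6+1/3=1/2$ is exactly Hoeffding's constant. This observation, which we have not seen elsewhere, is our contribution; neither \eqref{delyon} nor the tracking of the divergence is new. The closest argument in spirit is the proof of Pinsker's inequality from a pointwise bound and the Cauchy-Schwarz inequality, due to \citet{Kemperman}.

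Section~\ref{problem} fixes the notation. Section~\ref{algorithm} states the algorithm and the theorem, and compares our proof with the earlier ones. Section~\ref{variance} treats unbounded losses. Complete proofs, including that of \eqref{delyon}, are in Appendix~\ref{proofs} and rely on no cited result.

\section{PROBLEM}
\label{problem}

We begin by recalling the setting of \citet{AMP}.

Let $\mathcal{G}$ be a set of representations $g:\mathcal{X}\to\mathcal{Z}$, let $\mathcal{H}$ be a set of functions $h:\mathcal{Z}\to\mathbb{R}$, and let $\ell$ be a loss function. Task $t\in\{1,\dots,T\}$ is an arbitrary sequence of pairs $(x_{t,i},y_{t,i})$, $1\leq i\leq m_t$, revealed one at a time. Each task comes with a within-task algorithm. When run with the representation $g$, it makes predictions $\hat{y}_{t,i}^g$. Its average loss and the best average loss available with $g$ are
$$
\hat{L}_t(g)=\frac{1}{m_t}\sum_{i=1}^{m_t}\ell\big(\hat{y}^g_{t,i},y_{t,i}\big),
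\qquad
L^*_t(g)=\inf_{h\in\mathcal{H}}\frac{1}{m_t}\sum_{i=1}^{m_t}\ell\big(h\circ g(x_{t,i}),y_{t,i}\big).
$$
The within-task regret is $\mathcal{R}_t(g)=\hat{L}_t(g)-L_t^*(g)$.

The set $\mathcal{G}$ carries an arbitrary $\sigma$-algebra, and the functions of $g$ that we integrate are understood to be measurable. For probability measures $\rho$ and $\pi$ on $\mathcal{G}$, we write $\pi[F]=\mathbb{E}_{g\sim\pi}[F(g)]$. The Kullback-Leibler divergence is $\mathcal{K}(\rho,\pi)=\rho[\log({\rm d}\rho/{\rm d}\pi)]$ if $\rho\ll\pi$, and $+\infty$ otherwise. It is nonnegative: if $r={\rm d}\rho/{\rm d}\pi$, then $\rho[\log r]\geq\rho[1-1/r]=1-\pi(r>0)\geq0$.

\section{ALGORITHM}
\label{algorithm}

This section recalls EWA-LL and its regret bound, and explains what the new proof saves.

\subsection{EWA-LL Algorithm}

Fix a prior $\pi_1$ on $\mathcal{G}$ and a learning rate $\eta>0$. For $t=1,\dots,T$:
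\begin{description}
\item[i] Sample a representation $\hat{g}_t$ from $\pi_t$.
\item[ii] Solve task $t$ with this representation, at average loss $\hat{L}_t(\hat{g}_t)$.
\item[iii] Set
\begin{equation}
\label{update}
\pi_{t+1}({\rm d}g)=\frac{e^{-\eta\hat{L}_t(g)}}{\pi_t[e^{-\eta\hat{L}_t}]}\,\pi_t({\rm d}g).
\end{equation}
\end{description}

\subsection{Bounding the Expected Regret}

\begin{thm}[Alquier, Mai and Pontil]
\label{main}
Suppose that $\hat{L}_t(g)\in[0,C]$ and $\mathcal{R}_t(g)\leq\beta(g,m_t)$ for all $t$ and all $g\in\mathcal{G}$. Then
\begin{multline*}
\frac1T\sum_{t=1}^T\mathbb{E}_{\hat{g}_t\sim\pi_t}\big[\hat{L}_t(\hat{g}_t)\big]
\\
\leq\inf_\rho\Bigg\{\mathbb{E}_{g\sim\rho}\Bigg[\frac1T\sum_{t=1}^T L_t^*(g)+\frac1T\sum_{t=1}^T\beta(g,m_t)\Bigg]+\frac{\eta C^2}{8}+\frac{\mathcal{K}(\rho,\pi_1)}{\eta T}\Bigg\},
\end{multline*}
where $\rho$ ranges over all probability measures on $\mathcal{G}$.
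\end{thm}

Since $L_t^*+\beta(\cdot,m_t)\geq\hat{L}_t\geq0$, the expectation on the right is well defined in $[0,+\infty]$. Appendix~\ref{proofs} contains the proof. Its key step is that, for $|u|\leq a$, inequality \eqref{delyon} gives
$$
e^u\leq e^{a^2/6}\,(1+u+a^2/3).
$$
The right side is affine in $u$, so it can be integrated at once, and $1+y\leq e^y$ does the rest.

The coefficients in \eqref{delyon} are easy to recover. We have
$$
e^{x-\alpha x^2}=1+x+(\tfrac12-\alpha)x^2+(\tfrac16-\alpha)x^3+O(x^4).
$$
The quadratic part can be an upper bound on both sides of $0$ only if the cubic term vanishes, that is, if $\alpha=1/6$. The classical pointwise bound has $\alpha=0$. It holds on one side only, which rules out centering the loss and explains the factor of four.

\begin{rmk}
\label{necessary}
Every proof of Theorem~\ref{main} also proves Hoeffding's lemma. Take $T=1$, let $\mathcal{G}$ consist of the constant maps with values in $[0,C]$, and let $\mathcal{H}=\{{\rm id}\}$. Use the absolute loss, zero labels and the predictions $\hat{y}^g_{1,i}=g(x_{1,i})$. Then $\beta=0$ is admissible, and $\hat{L}_1$ can have any law on $[0,C]$ under $\pi_1$. The choice $\rho=\pi_2$ gives
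$$
\log\pi_1[e^{-\eta\hat{L}_1}]\leq-\eta\,\pi_1[\hat{L}_1]+\eta^2C^2/8.
$$
For the uniform law on $\{0,C\}$ this reads $\log\cosh(\eta C/2)\leq\eta^2C^2/8$. Letting $\eta\to0$ shows that $1/8$ cannot be lowered.
\end{rmk}

\subsection{Comparison with Earlier Proofs}

By Remark~\ref{necessary}, to quote Hoeffding's lemma is to quote the one-task case of the theorem, so a fair comparison must count its proof. The passage from one task to $T$ tasks takes one display, and we keep it as it is known. The one-task estimate is $\log\pi[e^u]\leq\pi[u]+a^2/2$ for $|u|\leq a$. There are three usual routes to it.

\begin{itemize}
\item {\it Tilted variances} \citep{BLM}. Introduce $\psi(s)=\log\pi[e^{su}]$ and differentiate twice under the integral sign. Identify $\psi''(s)$ with the variance of $u$ under the measure proportional to $e^{su}\pi$. Bound this variance for every $s$, then apply Taylor's formula.
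\item {\it Two-point reduction} \citep{Hoeffding}. Bound the exponential by its chord, which leaves an inequality in two real variables, the mean and the range. Prove it by computing and bounding a second derivative, then apply Taylor's formula.
\item {\it Strong convexity} \citep{SS,KM}. Prove that the negative entropy is strongly convex for the $\ell_1$ norm, which is Pinsker's inequality. Then pass to the convex conjugate.
\end{itemize}

Our proof needs no auxiliary parameter or family of measures, no second derivative, no Taylor formula and no duality. Beyond $1+y\leq e^y$, its only analytic step is the first derivative of one explicit function of one variable, whose sign is that of $x^3$.

\section{VARIANCE BOUNDS}
\label{variance}

Inequality \eqref{delyon} holds on the whole line, so the same argument applies to unbounded losses. This extension is not needed for Theorem~\ref{main}.

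\begin{thm}
\label{second}
Suppose that $0\leq\hat{L}_t(g)<\infty$ and $\mathcal{R}_t(g)\leq\beta(g,m_t)$ for all $t$ and $g$, and that $\pi_t[\hat{L}_t^2]<\infty$ for all $t$. Let $V_t$ be the variance of $\hat{L}_t$ under $\bar\pi_t=\frac23\pi_t+\frac13\pi_{t+1}$. Then the bound of Theorem~\ref{main} holds with $\eta C^2/8$ replaced by $\frac{\eta}{2T}\sum_{t=1}^TV_t$.
\end{thm}

See Appendix~\ref{proofs} for the proof. When $\hat{L}_t\in[0,C]$ we have $V_t\leq\bar\pi_t[(\hat{L}_t-C/2)^2]\leq C^2/4$, so this bound is never worse than that of Theorem~\ref{main}. Variance and local-norm bounds for exponential weights are well known \citep{CMS,Orabona}. We include this one to show that the shorter argument is no less flexible.

\section{CONCLUDING REMARKS}

We proved the regret bound of \citet{AMP} for an arbitrary set of representations, every prior and every learning rate, using two scalar inequalities. The earlier proofs were already short once Hoeffding's lemma was granted, and our saving is confined to that step. With Delyon's inequality, the sharp constant is obtained in the same way as the crude one, by integrating a pointwise bound on the exponential.

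\appendix

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
The function $F(x)=(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative
$$
F'(x)=\Big[1+\tfrac{2x}{3}+\big(1+x+\tfrac{x^2}{3}\big)\big(\tfrac{x}{3}-1\big)\Big]e^{x^2/6-x}=\tfrac{x^3}{9}\,e^{x^2/6-x}.
$$
Hence $F\geq F(0)=1$, which is \eqref{delyon}.

Put $a=\eta C/2$ and $u_t=a-\eta\hat{L}_t$, so that $|u_t|\leq a$. By \eqref{delyon}, $e^{u_t-a^2/6}\leq1+u_t+a^2/3$. Integrating and using $1+y\leq e^y$, we get
\begin{equation}
\label{onestep}
Z_t:=\pi_t[e^{u_t}]\leq e^{a^2/6}\big(1+\pi_t[u_t]+a^2/3\big)\leq e^{\pi_t[u_t]+a^2/2}.
\end{equation}

By \eqref{update}, ${\rm d}\pi_{T+1}/{\rm d}\pi_1=\prod_{t=1}^T(e^{u_t}/Z_t)$. We may assume that $\mathcal{K}(\rho,\pi_1)<\infty$. Then
\begin{align}
0\leq\mathcal{K}(\rho,\pi_{T+1})
&=\mathcal{K}(\rho,\pi_1)+\sum_{t=1}^T\big(\log Z_t-\rho[u_t]\big)
\label{chain}
\\
&\leq\mathcal{K}(\rho,\pi_1)+\eta\sum_{t=1}^T\big(\rho[\hat{L}_t]-\pi_t[\hat{L}_t]\big)+\frac{T\eta^2C^2}{8},
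\nonumber
\end{align}
where the last step is \eqref{onestep}. Divide by $\eta T$, use $\hat{L}_t\leq L_t^*+\beta(\cdot,m_t)$ inside $\rho[\,\cdot\,]$, and take the infimum over $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
The density ${\rm d}\pi_{t+1}/{\rm d}\pi_t$ is positive and bounded, so $\bar\pi_t[\hat{L}_t^2]<\infty$. Now put $u_t=\eta(\bar\pi_t[\hat{L}_t]-\hat{L}_t)$ and $Z_t=\pi_t[e^{u_t}]$. We still have ${\rm d}\pi_{t+1}/{\rm d}\pi_t=e^{u_t}/Z_t$. Jensen's inequality, \eqref{delyon} and $1+y\leq e^y$ give
$$
Z_t\,e^{-\pi_{t+1}[u_t^2]/6}\leq Z_t\,\pi_{t+1}\big[e^{-u_t^2/6}\big]=\pi_t\big[e^{u_t-u_t^2/6}\big]\leq e^{\pi_t[u_t]+\pi_t[u_t^2]/3}.
$$
Therefore
\begin{equation}
\label{onestep2}
\log Z_t\leq\pi_t[u_t]+\tfrac12\bar\pi_t[u_t^2]=\pi_t[u_t]+\eta^2V_t/2.
\end{equation}
It suffices to consider those $\rho$ for which the claimed bound is finite. For them, $\mathcal{K}(\rho,\pi_1)$ and every $\rho[\hat{L}_t]$ are finite, so the identity \eqref{chain} holds. Inserting \eqref{onestep2} in place of \eqref{onestep}, we conclude as before.
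\end{proof}

\end{document}
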